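# On the superlinear convergence of a variable metric proximal point algorithm with a constant relative error in the proximal equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Qian proved that the variable metric proximal point algorithm for a maximal monotone operator $T$ on $\mathbb R^n$ converges superlinearly with BFGS or Broyden updating. They assumed summable relative errors, linear convergence of the iterates, a large and eventually constant proximal parameter, and quadratic growth of $T^{-1}$ at the origin. We modify the algorithm so that its secant pairs are built from points of the graph of $T$ returned by the inexact subproblem solver. The relative error in the proximal equation may then be any constant below one, the proximal parameters need only be bounded away from zero, and the starting point is arbitrary. If $T^{-1}$ is differentiable at the origin with a square-Dini remainder, a safeguarded Broyden update gives Q-superlinear convergence, eventually with one inexact evaluation per iteration. So does the BFGS update when the derivative is symmetric. Under quadratic growth, a least squares update attains the R-order $\vartheta_n$, where $\vartheta_n^{n+1}=\vartheta_n^n+1$. No deterministic method based on resolvents with a fixed parameter can guarantee a higher order, even if the resolvents are exact.

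**Key words.** maximal monotone operator – proximal point methods – relative error – matrix secant updating – superlinear convergence – order of convergence

## 1. Introduction

In [5,6], Burke and Qian studied the variable metric proximal point algorithm (VMPPA) for the inclusion

$$0\in T(z),$$

where $T$ is maximal monotone. The iteration is $z^{k+1}=z^k+H_kw^k$, where $w^k$ approximates the proximal step $(I+\lambda_kT)^{-1}(z^k)-z^k$. The main results of [6], Theorems 1 and 2, give Q-superlinear convergence in $\mathbb R^n$ when $H_k$ is updated by the BFGS or the Broyden formula. They rest on four hypotheses:

- (H1) $T^{-1}$ satisfies the quadratic growth condition at the origin, with derivative $J$ (symmetric in the case of BFGS).
- (H2) The relative errors $\delta_k$ in $w^k$ are summable.
- (H3) The iterates converge linearly.
- (H4) Eventually $\lambda_k\equiv\lambda>2\|J\|$, or $\lambda>3\|J\|$ in the case of Broyden's update.

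The implementable form of (H2) is

$$(\mathcal L')\qquad \operatorname{dist}\big(0,\;T(z^k+w^k)+w^k/\lambda_k\big)\le\frac{\delta_k}{\lambda_k}\|w^k\| .$$

Thus the subproblems must be solved ever more accurately, and part of the speed of the outer iteration is paid for in the inner one. This paper shows that the accuracy need not increase.

In [16], Rockafellar obtains superlinear convergence of the classical method from summable relative errors and $\lambda_k\to\infty$. In [17–19], Solodov and Svaiter show that a constant relative error is admissible if a projection or extragradient step is added. Parente, Lotito, and Sagastizábal's co-author Solodov extend this to variable metrics in [15]. With a constant tolerance and bounded parameters, the rates in these papers are linear.

In [20], Themelis and Patrinos give a globally convergent Broyden method for nonexpansive maps, and hence for resolvents. Their superlinear convergence theorem allows non-isolated solutions, but it uses exact evaluations and assumes that the matrices $H_k$ stay bounded. In [12], Jiang and Mokhtari combine a constant tolerance with quasi-Newton updating and obtain an explicit global rate of the form $(K/k)^{k/2}$. Their operator is single-valued, smooth, and strongly monotone, and the rate comes from proximal parameters that grow.

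Two earlier ideas are closest to ours. In the reversal formula of [13], Lemaréchal and Sagastizábal use the fact that a point and a subgradient determine the gradient of the Moreau–Yosida regularization exactly at a shifted point. In [10], Gfrerer and Outrata precede each Newton step by an approximate projection onto the graph of the operator. This projection need only be accurate within a constant factor, but the Newton step requires coderivatives.

We apply the shift of [13] to general maximal monotone operators, and obtain the tolerance of [10] without derivatives. A solver that verifies $(\mathcal L')$ produces a pair $(x,v)$ with $v\in T(x)$. However crude this pair is as a solution of the subproblem, $x$ is the exact resolvent at $x+\lambda v$. We move the iterate to that point. With the projection step of [17] as a safeguard, we obtain the following results for any constant tolerance $\sigma<1$, any starting point, and any proximal parameters bounded away from zero.

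1. If $T^{-1}$ is differentiable at the origin with a square-Dini remainder, then BFGS (for symmetric $J$) and a safeguarded Broyden update converge Q-superlinearly, at the rate $(K/k)^{k/2}$. Eventually each iteration uses one inexact evaluation (Theorems 1 and 2). Hypotheses (H3) and (H4) disappear, and (H1) is weakened.
2. Under (H1), a least squares update attains the R-order $\vartheta_n$, the root in $(1,2)$ of $\vartheta^{n+1}=\vartheta^n+1$ (Theorem 3).
3. No deterministic method using resolvents with a fixed parameter can guarantee a higher order, even with exact evaluations. If the solver withholds $v$, a constant tolerance rules out any guarantee of superlinear convergence (Theorem 4).

The first two results also allow $v$ to lie in an enlargement of $T(x)$, provided that its relative size decays fast enough. Square summability suffices for the first. We know of no earlier superlinear convergence theorem for a secant method for general maximal monotone operators with a constant tolerance and bounded parameters. Our results concern the modified algorithm, their constants are not explicit, and the rates require a unique solution.

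Section 2 states the algorithm and proves its global convergence. Section 3 contains the updates, the rates, and the lower bounds. Section 4 applies the results to splitting and bundle methods.

We use the Euclidean norm, the induced matrix norm, and the Frobenius norm $\|\cdot\|_F$. For $\epsilon\ge0$, the enlargement of $T$ [4] is

$$T^\epsilon(x)=\{v:\ \langle v-v',x-x'\rangle\ge-\epsilon\ \text{ for all }(x',v')\in\operatorname{graph}T\}.$$

By maximality, $T^0=T$. We use Minty's theorem [14]: a monotone operator $T$ is maximal if and only if $I+\lambda T$ is onto, where $\lambda>0$, and then $(I+\lambda T)^{-1}$ is single-valued and nonexpansive.

## 2. The algorithm

Fix $\sigma\in[0,1)$ and $\underline c>0$. An *evaluation at $u$* is any triple $(x,v,\epsilon)$ with $\epsilon\ge0$ that satisfies, for some $c\ge\underline c$, the criterion of [19]:

$$(\mathcal R)\qquad v\in T^\epsilon(x),\qquad \|cv+x-u\|^2+2c\epsilon\le\sigma^2\big(\|cv\|^2+\|x-u\|^2\big).$$

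The parameter $c$ may change arbitrarily from one evaluation to the next. We call $cv+x-u$ the error in the proximal equation. Criterion $(\mathcal L')$ with $\delta_k\equiv\sigma$ yields $(\mathcal R)$ with $\epsilon=0$.

If $v=0$, then $(\mathcal R)$ forces $\epsilon=0$, so $x$ is a solution. We assume throughout that this does not occur, and we set

$$u^+=u-\frac{\langle v,u-x\rangle-\epsilon}{\|v\|^2}\,v. \tag{1}$$

**The shifted VMPPA.** Choose $\lambda>0$, $\rho\in(0,1)$, $\Delta>0$, and $H_0\in\mathbb R^{n\times n}$. Let $(x^0,v^0,\epsilon_0)$ be an evaluation at an arbitrary point. For $k=0,1,\dots$:

1. Set $z^k=x^k+\lambda v^k$, $w^k=-\lambda v^k$, and $p^k=z^k+H_kw^k$.
2. Set $u=z^k+\tau_kH_kw^k$, where $\tau_k$ is the largest number in $(0,1]$ with $\tau_k\|H_kw^k\|\le\Delta\rho^{k/2}$.
3. Obtain an evaluation $(x,v,\epsilon)$ at $u$. If $\|v\|>\rho\|v^k\|$, replace $u$ by $u^+$ and repeat this step.
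4. Set $(x^{k+1},v^{k+1},\epsilon_{k+1})=(x,v,\epsilon)$ and choose $H_{k+1}$.

*Remark.* The number $\lambda$ only fixes a parametrization of the graph, and need not be related to $c$. If $c=\lambda$, $\tau_k=1$, and the first evaluation is accepted, then

$$z^{k+1}=z^k+H_kw^k+(\lambda v+x-u).$$

This is the iteration of [6], shifted by the error in the proximal equation.

Put $D=(I+\lambda T)^{-1}-I$ and $\kappa=(1-\sigma^2)\underline c/2$. The following estimates are of the kind used in [17,19].

**Proposition 1.** *Let $(x,v,\epsilon)$ be an evaluation at $u$.*

*(a) For every $z^*\in T^{-1}(0)$, $\ \|u^+-z^*\|^2+\kappa^2\|v\|^2\le\|u-z^*\|^2$.*

*(b) $\|x-u\|\le 2c\|v\|/(1-\sigma^2)$ and $\epsilon\le\|v\|\,\|x-u\|$.*

*(c) If $z=x+\lambda v$ and $w=-\lambda v$, then $\|w-D(z)\|^2\le\lambda\epsilon$.*

*Proof.* Let $g=\langle v,u-x\rangle-\epsilon$. Expanding the square in $(\mathcal R)$ gives

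$$2cg\ge(1-\sigma^2)\big(c^2\|v\|^2+\|x-u\|^2\big).$$

This implies (b) and $g\ge\kappa\|v\|^2$. Since $\langle v,x-z^*\rangle\ge-\epsilon$, we have $\langle v,u-z^*\rangle\ge g$. Hence $\|u^+-z^*\|^2\le\|u-z^*\|^2-g^2/\|v\|^2$, which proves (a). For (c), apply the definition of $T^\epsilon$ to the graph point $(z+D(z),-D(z)/\lambda)$. The result is $-\|w-D(z)\|^2/\lambda\ge-\epsilon$. $\square$

**Proposition 2.** *Suppose that $T^{-1}(0)\neq\emptyset$, and let the matrices $H_k$ be arbitrary. Then Step 3 always terminates, and*

$$\|w^{k+1}\|\le\rho\|w^k\|\qquad\text{for all }k. \tag{2}$$

*If the parameters $c$ are also bounded above, then $\{z^k\}$ converges to a zero of $T$.*

*Proof.* Let $z^*\in T^{-1}(0)$. By Proposition 1(a), each rejected evaluation lowers $\|u-z^*\|^2$ by at least $\kappa^2\rho^2\|v^k\|^2$. So Step 3 terminates and (2) holds. Moreover, the final point $u$ satisfies $\|u-z^*\|\le\|z^k-z^*\|+\Delta\rho^{k/2}$.

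If the parameters are bounded, Proposition 1(b) gives $\|z^{k+1}-u\|=O(\rho^k)$ and $\epsilon_k\to0$. Therefore $\|z^{k+1}-z^*\|\le\|z^k-z^*\|+O(\rho^{k/2})$, and $\|z^k-z^*\|$ converges for every zero $z^*$. By Proposition 1(c), $D(z^k)\to0$, so every cluster point of $\{z^k\}$ is a zero of $T$. Taking $z^*$ to be such a point completes the proof. $\square$

## 3. Matrix secant updating

We first describe the smoothness required of $T^{-1}$.

**Definition 1.** Suppose that $T^{-1}(0)=\{\bar z\}$ and that $T^{-1}(v)\ne\emptyset$ for all small $v$. For $J\in\mathbb R^{n\times n}$, set

$$\omega(t)=\sup\left\{\frac{\|x-\bar z-Jv\|}{\|v\|}:\ 0<\|v\|\le t,\ x\in T^{-1}(v)\right\}.$$

We call $T^{-1}$ *differentiable at the origin*, with derivative $J$, if $\omega(t)\to0$ as $t\downarrow0$. The remainder is *square-Dini* if $\int_0^{t_0}\omega(t)^2\,dt/t<\infty$ for some $t_0>0$. The *quadratic growth condition* of [6] is $\omega(t)=O(t)$.

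### 3.1. Statement of updates and convergence results

All three updates use the pairs $s^k=z^{k+1}-z^k$ and $y^k=w^k-w^{k+1}$. We write $r^k=s^k-H_ky^k$.

**Symmetric updating with BFGS.** Let $H_0$ be symmetric and positive definite. If $\langle y^k,s^k\rangle\le0$, set $H_{k+1}=H_k$. Otherwise set

$$H_{k+1}=H_k+\frac{r^k(s^k)^T+s^k(r^k)^T}{\langle y^k,s^k\rangle}-\frac{\langle r^k,y^k\rangle}{\langle y^k,s^k\rangle^2}\,s^k(s^k)^T. \tag{3}$$

**Non-symmetric updating with Broyden's formula.** Let $H_0=A_0^{-1}$ be nonsingular. Choose positive numbers $t_m\to0$ with $\sum_mt_m=\infty$. The counter $m$ starts at $0$ and is never reset. At iteration $k$, set

$$A=A_k+\frac{(y^k-A_ks^k)(s^k)^T}{\|s^k\|^2}, \tag{4}$$

or $A=A_k$ if $s^k=0$. As long as there is a unit vector $e$ with $\|Ae\|<t_m$, make the *correction* $A\leftarrow A+t_mee^T$, $m\leftarrow m+1$. Then set $A_{k+1}=A$ and $H_{k+1}=A^{-1}$.

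**Least squares updating.** Let $H_0$ be arbitrary and $C_0=I$. With $\eta_k=(k+1)\|w^k\|^2$ and $b_k=(\eta_k^2+\langle y^k,C_ky^k\rangle)^{1/2}$, set

$$H_{k+1}=H_k+\frac{r^k(C_ky^k)^T}{b_k^2},\qquad C_{k+1}=C_k-\frac{C_ky^k(C_ky^k)^T}{b_k^2}. \tag{5}$$

*Remarks.* 1. The corrections keep Broyden's matrices away from singularity. Lemma 4 shows that the correction loop is finite.

2. Formula (5) is recursive least squares and costs $O(n^2)$ operations. Secant updates based on least squares estimation appear in [2,21]. The particular weights $\eta_k$ matter for our proof.

Set $\delta_k=\sqrt{\lambda\epsilon_k}/\|w^k\|$. Our hypotheses are the following.

- (A1) $T^{-1}(0)=\{\bar z\}$, and $T^{-1}$ is differentiable at the origin with derivative $J$ and a square-Dini remainder.
- (A2) $\sum_k\delta_k^2<\infty$.

Hypothesis (A2) does not restrict the error in the proximal equation. It holds trivially when the evaluations are points of the graph, as they are under $(\mathcal L')$.

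**Theorem 1 (Symmetric updating).** *Run the shifted VMPPA with BFGS updating. Suppose that (A1) and (A2) hold and that $J$ is symmetric. Then*

*(i) $\langle y^k,s^k\rangle>0$ for all large $k$, and $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded;*

*(ii) for all large $k$, $\tau_k=1$ and Step 3 makes exactly one evaluation;*

*(iii) $z^k\to\bar z$ Q-superlinearly, and there is a constant $K$ with $\|z^k-\bar z\|\le(K/k)^{k/2}$ for all $k\ge1$.*

**Theorem 2 (Non-symmetric updating).** *Run the shifted VMPPA with Broyden updating, and suppose that (A1) and (A2) hold. Then only finitely many corrections are made in total, $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and conclusions (ii) and (iii) of Theorem 1 hold.*

**Theorem 3 (Least squares updating).** *Run the shifted VMPPA with least squares updating. Suppose that $T^{-1}$ satisfies the quadratic growth condition at the origin and that $\delta_k=O(\|w^k\|)$, for instance $\epsilon_k\equiv0$. Then $\{H_k\}$ is bounded, conclusion (ii) of Theorem 1 holds, and $z^k\to\bar z$ Q-superlinearly. Moreover, there is $\beta>0$ such that*

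$$\|z^k-\bar z\|+\|p^k-\bar z\|\le\exp(-\beta\vartheta_n^k)\qquad\text{for all large }k.$$

*Remark.* The number $\vartheta_n$ is the classical order of the $(n+1)$-point secant method, usually derived for exact function values and steps in general position. Griewank, Schlenkrich, and Walther [11] reach it without an independence assumption, by an update that uses derivative information. In Theorem 3 there are no derivatives, and the solver may choose any evaluation that satisfies $(\mathcal R)$ and the bound on $\delta_k$.

### 3.2. Convergence proofs

The first three lemmas do not depend on a particular update. Define

$$M=I+\frac1\lambda J,\qquad \mu_k=\frac{\|z^k-\bar z+Mw^k\|}{\|w^k\|},\qquad \xi^k=s^k-My^k .$$

**Lemma 1.** *Suppose that (A1) and (A2) hold.*

*(a) $\langle a,Ma\rangle\ge\|a\|^2$ for all $a\in\mathbb R^n$.*

*(b) $\sum_k\mu_k^2<\infty$ and $\sum_k\|\xi^k\|^2/\|y^k\|^2<\infty$.*

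*(c) For all large $k$,*

$$\tfrac12\|w^k\|\le\|z^k-\bar z\|\le2\|M\|\|w^k\|,\qquad \tfrac12\|y^k\|\le\|s^k\|\le2\|M\|\|y^k\|,\qquad \langle y^k,s^k\rangle\ge\tfrac12\|y^k\|^2 .$$

*(d) Under the hypotheses of Theorem 3, $\mu_k=O(\|w^k\|)$ and $\|\xi^k\|=O(\|w^k\|^2)$.*

*Proof.* Monotonicity gives $\langle x-\bar z,ta\rangle\ge0$ for $x\in T^{-1}(ta)$. Dividing by $t^2$ and letting $t\downarrow0$ yields $\langle Ja,a\rangle\ge0$. This proves (a).

Let $\hat w=D(z^k)$, $\hat v=-\hat w/\lambda$, and $\hat x=z^k+\hat w$. Then $\hat x\in T^{-1}(\hat v)$ and

$$z^k-\bar z+M\hat w=\hat x-\bar z-J\hat v .$$

By Proposition 1(c), $\|w^k-\hat w\|\le\delta_k\|w^k\|$. Hence, for large $k$,

$$\mu_k\le\frac2\lambda\,\omega\!\left(\frac{2\|w^k\|}{\lambda}\right)+\|M\|\delta_k. \tag{6}$$

Since $\omega$ is nondecreasing, $\omega(t\rho^k)^2\ln(1/\rho)\le\int_{t\rho^k}^{t\rho^{k-1}}\omega(s)^2\,ds/s$ for $t>0$. So (2), (6), (A1), and (A2) give $\sum_k\mu_k^2<\infty$.

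Next, $\xi^k=(z^{k+1}-\bar z+Mw^{k+1})-(z^k-\bar z+Mw^k)$. Together with (2), this gives

$$\|\xi^k\|\le(\mu_k+\mu_{k+1})\|w^k\|,\qquad (1-\rho)\|w^k\|\le\|y^k\|\le2\|w^k\|. \tag{7}$$

This completes (b). Part (c) follows from (a) once $\mu_k\le\frac12$ and $\|\xi^k\|\le\frac12\|y^k\|$. Part (d) follows from (6) and (7). $\square$

The next lemma shows that the tolerance costs only a constant factor in each iteration.

**Lemma 2.** *Suppose that (A1) and (A2) hold and that $\|p^k-\bar z\|=o(\|w^k\|)$. Then, for all large $k$, $\tau_k=1$, the evaluation at $p^k$ is accepted, and*

$$\|w^{k+1}\|\le\frac\lambda\kappa\,\|p^k-\bar z\|. \tag{8}$$

*In particular, $z^k\to\bar z$ Q-superlinearly.*

*Proof.* By Lemma 1(c) and (2), $\|H_kw^k\|=\|p^k-z^k\|=O(\rho^k)$. So $\tau_k=1$ for large $k$, and the first evaluation is made at $p^k$. By Proposition 1(a), it satisfies $\kappa\|v\|\le\|p^k-\bar z\|=o(\|v^k\|)$. It is therefore accepted for large $k$, and (8) holds. The last assertion follows from Lemma 1(c). $\square$

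The proofs in [6] use the Dennis–Moré condition, which relies on $s^k=H_kw^k$. That identity fails here. We use the following telescoping argument instead.

**Lemma 3.** *Suppose that (A1) and (A2) hold, that $\{H_k\}$ is bounded, that $H_{k+1}y^k=s^k$ for all large $k$, and that $\sum_k\|H_{k+1}-H_k\|^2<\infty$. Then conclusions (ii) and (iii) of Theorem 1 hold.*

*Proof.* The secant equation can be written as $z^{k+1}+H_{k+1}w^{k+1}=z^k+H_{k+1}w^k$. Hence, for large $k$,

$$p^{k+1}-p^k=(H_{k+1}-H_k)w^k .$$

Since $\{H_k\}$ is bounded, Lemma 1(c) gives $p^k\to\bar z$. Summing from $k$ to infinity and using (2), we obtain

$$\frac{\|p^k-\bar z\|}{\|w^k\|}\le\sum_{i=0}^\infty\rho^i\,\|H_{k+i+1}-H_{k+i}\| .$$

By Minkowski's inequality, the right side is square summable in $k$. So Lemma 2 applies, and (8) shows that $Q=\sum_k\|w^{k+1}\|^2/\|w^k\|^2$ is finite. The arithmetic–geometric mean inequality gives $\|w^k\|\le\|w^0\|(Q/k)^{k/2}$. Now apply Lemma 1(c). $\square$

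For Theorem 1 we use the potential function of Byrd and Nocedal [7]. That square summable secant errors suffice to keep it bounded is also shown in [1].

*Proof of Theorem 1.* By Lemma 1(c), formula (3) is used for all large $k$. The matrix $M$ is symmetric and positive definite. Put

$$B_k=M^{1/2}H_k^{-1}M^{1/2},\qquad \hat s^k=\frac{M^{-1/2}s^k}{\|M^{-1/2}s^k\|},\qquad \hat y^k=\frac{M^{1/2}y^k}{\|M^{-1/2}s^k\|}.$$

By Lemma 1(b) and (c), $\sum_k\|\hat y^k-\hat s^k\|^2<\infty$. We drop the index $k$ on the vectors. Then (3) is equivalent to

$$B_{k+1}=B_k-\frac{B_k\hat s\hat s^TB_k}{\langle\hat s,B_k\hat s\rangle}+\frac{\hat y\hat y^T}{\langle\hat y,\hat s\rangle},$$

and $\det B_{k+1}=\det B_k\,\langle\hat y,\hat s\rangle/\langle\hat s,B_k\hat s\rangle$.

Let $\phi(t)=t-1-\ln t$ and $\psi(B)=\operatorname{tr}B-\ln\det B-n$. Thus $\psi(B)$ is the sum of $\phi$ over the eigenvalues of $B$. For a vector $d$ with $\alpha=\langle d,\hat s\rangle>0$, let

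$$\Phi(d)=\frac{\|d\|^2}{\alpha}-1-\ln\alpha=\phi(\alpha)+\frac{\|d-\alpha\hat s\|^2}{\alpha}.$$

Taking traces and determinants gives

$$\psi(B_{k+1})=\psi(B_k)+\Phi(\hat y)-\Phi(B_k\hat s). \tag{9}$$

We have $(\alpha-1)^2/(2\max\{1,\alpha\})\le\phi(\alpha)\le(\alpha-1)^2/\alpha$ and $\|d-\hat s\|^2=(\alpha-1)^2+\|d-\alpha\hat s\|^2$. Therefore

$$\frac{\|d-\hat s\|^2}{2\max\{1,\alpha\}}\le\Phi(d)\le\frac{\|d-\hat s\|^2}{\alpha}. \tag{10}$$

Since $\langle\hat y,\hat s\rangle\to1$, the terms $\Phi(\hat y)$ are summable. By (9), $\psi(B_k)$ is bounded. So $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, which proves (i).

Summing (9) and using (10), we also get $\sum_k\|B_k\hat s^k-\hat s^k\|^2<\infty$. Hence $\|B_k\hat s^k-\hat y^k\|$ is square summable, and by (i) so is $\|r^k\|/\|s^k\|$. By (3) and Lemma 1(c), $\|H_{k+1}-H_k\|=O(\|r^k\|/\|s^k\|)$. Lemma 3 now gives (ii) and (iii). $\square$

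**Lemma 4.** *Let $G$ satisfy $\langle e,Ge\rangle\ge\gamma>0$ for all unit vectors $e$. A correction with $t_m\le\gamma/3$ lowers $\|A-G\|_F^2$ by at least $\gamma t_m$. In particular, the correction loop is finite at every iteration.*

*Proof.* If $\|e\|=1$ and $\|Ae\|<t$, then

$$\|A+tee^T-G\|_F^2-\|A-G\|_F^2=2t\langle e,(A-G)e\rangle+t^2\le3t^2-2\gamma t .$$

This proves the first assertion. For the second, take $G=I$ and use $t_m\to0$ and $\sum_mt_m=\infty$. $\square$

*Proof of Theorem 2.* Let $G=M^{-1}$. By Lemma 1(a), $\langle e,Ge\rangle\ge\|Ge\|^2\ge\|M\|^{-2}$ for unit vectors $e$, so Lemma 4 applies to $G$. Let $E_k=A_k-G$. Since $y^k-Gs^k=-G\xi^k$, the matrix $A$ in (4) satisfies the standard relation (see [9, Sect. 8.2])

$$A-G=E_k\left(I-\frac{s^k(s^k)^T}{\|s^k\|^2}\right)-\frac{G\xi^k(s^k)^T}{\|s^k\|^2}.$$

The two terms are orthogonal in the Frobenius inner product. Hence

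$$\|A-G\|_F^2=\|E_k\|_F^2-\frac{\|E_ks^k\|^2}{\|s^k\|^2}+\frac{\|G\xi^k\|^2}{\|s^k\|^2}. \tag{11}$$

By Lemma 1, the last term is summable over the iterations with $s^k\ne0$. So the steps (4) raise $\|A-G\|_F^2$ by a finite amount in total. By Lemma 4, infinitely many corrections would lower it by an infinite amount, which is impossible.

Thus $m$ has a final value $\bar m$. For large $k$ we have $\|H_k\|\le1/t_{\bar m}$, and $A_{k+1}$ is given by (4), so $H_{k+1}y^k=s^k$. Summing (11) shows that $\{A_k\}$ is bounded and that $\|E_ks^k\|/\|s^k\|$ is square summable. The same is then true of

$$\|A_{k+1}-A_k\|=\frac{\|G\xi^k+E_ks^k\|}{\|s^k\|}.$$

Since $H_{k+1}-H_k=H_{k+1}(A_k-A_{k+1})H_k$, Lemma 3 applies. $\square$

Theorem 3 requires one more lemma. By the Sherman–Morrison formula, $W_k=C_k^{-1}$ satisfies

$$W_{k+1}=W_k+\frac{y^k(y^k)^T}{\eta_k^2},\qquad \det W_{k+1}=\frac{b_k^2}{\eta_k^2}\det W_k. \tag{12}$$

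We write $\|a\|_k=\langle a,C_ka\rangle^{1/2}$. This quantity is nonincreasing in $k$, and $\|a\|_0=\|a\|$. The hypotheses of Theorem 3 imply (A1) and (A2), by (2).

**Lemma 5.** *Under the hypotheses of Theorem 3,*

*(a) there is $K_0$ with $\|(H_k-M)a\|\le K_0\|a\|_k$ for all $k$ and $a$;*

*(b) $\|w^{k+1}\|_k=o(\|w^{k+1}\|)$.*

*Proof.* (a) Let $E_k=H_k-M$, $V_k=\|E_kW_k^{1/2}\|_F^2$, and $g=C_ky^k/b_k^2$. Then

$$E_{k+1}=E_k+r^kg^T,\qquad W_{k+1}g=\frac{y^k}{\eta_k^2},\qquad \langle g,W_{k+1}g\rangle=\frac1{\eta_k^2}-\frac1{b_k^2}.$$

Using $E_ky^k+r^k=\xi^k$, we find

$$V_{k+1}=V_k+\frac{\|E_ky^k\|^2+2\langle r^k,E_ky^k\rangle+\|r^k\|^2}{\eta_k^2}-\frac{\|r^k\|^2}{b_k^2}\le V_k+\frac{\|\xi^k\|^2}{\eta_k^2}.$$

By Lemma 1(d), the last term is $O(k^{-2})$. So $\{V_k\}$ is bounded, and $\|E_ka\|\le V_k^{1/2}\|a\|_k$.

(b) The positive definite matrices $C_k$ decrease, so they converge to a positive semidefinite matrix $C$. Write $\|a\|_C=\langle a,Ca\rangle^{1/2}$. By (5),

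$$\|y^j\|_C^2\le\|y^j\|_{j+1}^2=\frac{\eta_j^2\|y^j\|_j^2}{b_j^2}\le\eta_j^2 .$$

Since $w^k=\sum_{j\ge k}y^j$, it follows from (2) that

$$\|w^k\|_C\le\sum_{j\ge k}\eta_j\le\|w^k\|\sum_{j\ge k}(j+1)\|w^j\|=o(\|w^k\|).$$

Finally, $\|w^{k+1}\|_k^2\le\|w^{k+1}\|_C^2+\|C_k-C\|\,\|w^{k+1}\|^2$. $\square$

*Proof of Theorem 3.* Lemma 5(a) shows that $\{H_k\}$ is bounded. Since $p^k-\bar z=(z^k-\bar z+Mw^k)+(H_k-M)w^k$, Lemmas 1(d) and 5(a) give

$$\|p^k-\bar z\|=O\big(\|w^k\|^2+\|w^k\|_k\big). \tag{13}$$

By Lemma 5(b), $\|w^k\|_k\le\|w^k\|_{k-1}=o(\|w^k\|)$. So Lemma 2 applies, and only the order remains to be proved.

We have $\|w^k\|^2\le\eta_k\le b_k$, and by Lemma 5(b),

$$\|w^k\|_k\le\|y^k\|_k+\|w^{k+1}\|_k\le b_k+o(\|w^{k+1}\|).$$

Insert these bounds in (13) and (8), and move the term $o(\|w^{k+1}\|)$ to the left side. This gives $\|w^{k+1}\|\le K_1b_k$ for large $k$, and hence for all $k$ after enlarging $K_1$. Multiplying these inequalities and using (12), we obtain

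$$\frac{\|w^{k+1}\|}{\|w^0\|}\le K_1^{k+1}\prod_{j=0}^k\frac{b_j}{\eta_j}\cdot\frac{\eta_j}{\|w^j\|}=K_1^{k+1}(k+1)!\,(\det W_{k+1})^{1/2}\prod_{j=0}^k\|w^j\|. \tag{14}$$

Now $W_{k+1}=XX^T$, where the columns of $X$ are the $n$ coordinate vectors and the vectors $y^j/\eta_j$ for $0\le j\le k$. By (7), $\|y^j/\eta_j\|\le2/\|w^j\|$, and these bounds increase to infinity with $j$. The Cauchy–Binet formula and Hadamard's inequality therefore give, for large $k$,

$$\det W_{k+1}\le\binom{n+k+1}{n}\prod_{j=k-n+1}^k\frac4{\|w^j\|^2}. \tag{15}$$

Let $\ell_k=-\ln\|w^k\|$ and $S_k=\ell_0+\dots+\ell_k$. By (14) and (15),

$$S_{k+1}-S_k=\ell_{k+1}\ge S_{k-n}-O(k\ln k).$$

By (2), $S_k$ grows at least quadratically. So for all large $k$ the numbers $U_k=S_k-k^{3/2}$ are positive and satisfy

$$\ell_{k+1}\ge U_{k+1}-U_k\ge U_{k-n}+(k-n)^{3/2}-O(k\ln k)\ge U_{k-n}.$$

Since $\vartheta_n^{k+1}=\vartheta_n^k+\vartheta_n^{k-n}$, induction gives $U_k\ge\beta_0\vartheta_n^k$ for some $\beta_0>0$ and all large $k$. Thus $\ell_{k+1}\ge\beta_0\vartheta_n^{k-n}$. Both $\|z^k-\bar z\|$ and $\|p^k-\bar z\|$ are $O(\|w^k\|)$, so the proof is complete. $\square$

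### 3.3. Lower bounds

A *deterministic method* selects points $u^1,u^2,\dots$, each as a function of the answers received at the preceding points. The order $\vartheta_n$ has long been regarded as the ceiling for secant methods (see [11]). Part (a) below confirms this in the present setting, by a perturbation argument in the style of Brent, Winograd, and Wolfe [3].

**Theorem 4.** *(a) Fix $c>0$ and a deterministic method that receives the exact values $(I+cT)^{-1}(u^k)$. There are a constant $K$ and a maximal monotone operator $T$ on $\mathbb R^n$, whose inverse is single-valued and of class $C^2$, such that $\bar z=T^{-1}(0)$ satisfies*

$$\|u^k-\bar z\|\ge\exp(-K\vartheta_n^k)\qquad\text{for all }k.$$

*(b) Let $n=1$, $c=1$, and $\delta\in(0,1)$. Fix a deterministic method that receives a number $w^k$ at $u^k$. There are $\bar z\in[0,1]$ and answers $w^k$ such that $|u^k-\bar z|\ge\frac16(\delta/3)^{k-1}$ for all $k$, while for $T(z)=z-\bar z$:*

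- *$w^k$ satisfies $(\mathcal L')$ at $u^k$ with $\delta_k=\delta$;*
- *$\big(u^k+w^k,\,-w^k,\,(\delta w^k)^2/4\big)$ satisfies $(\mathcal R)$ with $\sigma=\delta/2$.*

*Remark.* In Theorem 3, the first $k$ iterations use $k+O(1)$ evaluations. So part (a) shows that, for a fixed parameter $c$, a constant tolerance entails no loss of order per evaluation. Part (b) shows that the element $v$ is indispensable, and that (A2) cannot be replaced by a constant bound on $\delta_k$, however small.

*Proof.* (a) Let $N:\mathbb R^n\to\mathbb R^n$ be of class $C^2$ with $\|\nabla N\|\le\frac12$, and let $P=(I+N)/2$. The set $\{(P(z),(z-P(z))/c):z\in\mathbb R^n\}$ is monotone. By Minty's theorem, it is the graph of a maximal monotone operator $T$ with resolvent $P$. The inverse $T^{-1}(v)=P((I-N)^{-1}(2cv))$ is of class $C^2$, and $\bar z$ is the fixed point of $N$. It therefore suffices to construct $N$, taking the answers to be the values $N(u^k)$.

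Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes outside the ball of radius $\frac12$. For $\nu\in(0,\frac12]$ to be chosen, define

$$d_k=1\quad(k\le0),\qquad d_k=\nu2^{-k}d_{k-1}d_{k-n-1}\quad(k\ge1).$$

Then $d_k\le d_{k-1}/4$ for $k\ge1$. The numbers $L_k=-\ln d_k+(k+n+2)\ln(2/\nu)$ satisfy $L_k\le L_{k-1}+L_{k-n-1}$. Hence $-\ln d_k=O(\vartheta_n^k)$.

Start with $N_0=0$ and $a^0=0$. Suppose that $N_{k-1}$ is $\frac12$-Lipschitz, has the fixed point $a^{k-1}$, and reproduces the answers given at $u^1,\dots,u^{k-1}$. Let the method select $u^k$. Choose an affine hyperplane $\Pi_k$ containing the points $u^j$ with $\max\{0,k-n\}<j\le k$. Obtain $a^k$ by moving $a^{k-1}$ a distance $d_k$ along a normal to $\Pi_k$, away from $\Pi_k$. Since $\sum_{i>j}d_i\le d_j/3$, we have

$$\operatorname{dist}(a^k,\Pi_j)\ge\tfrac23d_j\qquad(1\le j\le k). \tag{16}$$

Let $h_k$ be the affine function that vanishes on $\Pi_{k-1}$ and equals $1$ at $a^k$, with $h_1\equiv1$. Put $R=d_{k-n-1}$ and

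$$N_k(z)=N_{k-1}(z)+h_k(z)\,\chi\!\left(\frac{z-a^k}{R}\right)\big(a^k-N_{k-1}(a^k)\big).$$

Answer the query with $N_k(u^k)$. Clearly $N_k(a^k)=a^k$. The added term vanishes at every earlier point $u^j$. For $j\ge k-n$ this is because $u^j\in\Pi_{k-1}$, and for $j<k-n$ it is because $\|u^j-a^k\|\ge2R/3$ by (16).

To bound the added term, note that $\|a^k-N_{k-1}(a^k)\|\le2d_k$, that $\|\nabla h_k\|\le3/(2d_{k-1})$, and that $|h_k|\le2R/d_{k-1}$ on its support. Since $R\le1$, the term and its first two derivatives are bounded by

$$\frac{K_\chi d_k}{d_{k-1}R}=K_\chi\nu2^{-k},$$

where $K_\chi$ depends only on $\chi$. Choose $\nu\le1/(2K_\chi)$. Then $\|\nabla N_k\|\le\frac12$, and the induction continues.

The maps $N_k$ converge in $C^2$ to a map $N$ that reproduces all the answers. Its fixed point is $\bar z=\lim a^k$. By (16), $\|u^k-\bar z\|\ge\frac23d_k$.

(b) Let $\theta=\delta/3$ and $I_0=[0,1]$. Given an interval $I_{k-1}$ of length $\theta^{k-1}$ and the point $u^k$, let $a$ be an endpoint of $I_{k-1}$ farthest from $u^k$. Answer $w^k=(a-u^k)/(2+\delta)$, and let $I_k$ be the subinterval of $I_{k-1}$ of length $\theta^k$ with endpoint $a$. Let $\bar z$ be the common point of these intervals.

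Since $|a-u^k|\ge\theta^{k-1}/2$, we have $|u^k-\bar z|\ge\theta^{k-1}/6$ and $\theta^k\le2\delta|w^k|$. The latter places $\bar z$ between $u^k+(2-\delta)w^k$ and $a=u^k+(2+\delta)w^k$. That is,

$$|u^k+2w^k-\bar z|\le\delta|w^k| ,$$

which is $(\mathcal L')$. For this operator, $v\in T^\epsilon(x)$ if and only if $(x-v-\bar z)^2\le4\epsilon$. So the stated triple satisfies the inclusion in $(\mathcal R)$. Its error in the proximal equation is zero, and the inequality in $(\mathcal R)$ holds with equality. $\square$

## 4. Application to splitting and bundle methods

### 4.1. Forward–backward evaluations

Let $T=F+\Gamma$, where $\Gamma$ is maximal monotone and $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz with constant $L>0$. Then $T$ is maximal monotone. Choose $\sigma\in(0,1)$ and $\underline c\le\sigma/L$. For $c\in[\underline c,\sigma/L]$, set

$$x=(I+c\Gamma)^{-1}(u-cF(u)),\qquad v=\frac{u-x}{c}-F(u)+F(x). \tag{17}$$

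Then $v\in T(x)$ and $\|cv+x-u\|=c\|F(x)-F(u)\|\le\sigma\|x-u\|$. So $(x,v,0)$ is an evaluation at $u$. This is the observation by which Solodov and Svaiter [18] relate their criterion to Tseng's method [22]. With the step sizes bounded away from zero, the relative error in (17) does not in general tend to zero, so the theorems of [6] do not apply. Proposition 2 and Theorems 2 and 3 give the following.

**Corollary 1.** *Run the shifted VMPPA with the evaluations (17). If $T$ has a zero, then $\{z^k\}$ converges to one. Under (A1), Broyden updating gives Q-superlinear convergence. Under the quadratic growth condition, least squares updating gives Q-superlinear convergence with R-order at least $\vartheta_n$. In these two cases, each late iteration uses one resolvent of $\Gamma$ and two values of $F$.*

### 4.2. Bundle evaluations

Let $T=\partial f$ with $f:\mathbb R^n\to\mathbb R$ convex, and take $c=\lambda$. The inner iteration of Chen and Fukushima [8] builds cutting plane models $\check f\le f$ and computes the minimizer $x$ of $\lambda\check f+\frac12\|\cdot-u\|^2$. In iteration $k$, we stop it by the test [6, (25)]:

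$$\epsilon:=f(x)-\check f(x)\le\frac{\alpha_k^2}{2\lambda}\|x-u\|^2,\qquad \alpha_k\in(0,1]. \tag{18}$$

By [6, Proposition 2(i)], this test is met after finitely many steps whenever $u$ does not minimize $f$.

The vector $v=(u-x)/\lambda$ is a subgradient of $\check f$ at $x$. It is therefore an $\epsilon$-subgradient of $f$ at $x$, and so belongs to $T^\epsilon(x)$. The error in the proximal equation is zero. Thus (18) implies $(\mathcal R)$ with $\sigma^2=\frac12$, and also $\delta_{k+1}^2\le\alpha_k^2/2$. Theorem 1 now gives the following.

**Corollary 2.** *Let $\lambda>0$ be arbitrary and let $\sum_k\alpha_k^2<\infty$. Suppose that $T=\partial f$ satisfies (A1) with $J$ symmetric, and that no evaluation point minimizes $f$. Then the shifted VMPPA with bundle evaluations and BFGS updating converges Q-superlinearly, and $z^{k+1}=z^k+H_kw^k$ for all large $k$.*

The late iterations are thus exactly those of the original VMPPA. The corresponding result in [6], Theorem 7, globalizes the method by the Chen–Fukushima line search. It requires quadratic growth, $\sum_k\alpha_k<\infty$, and a value of $\lambda$ exceeding $2\|J\|$.

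## References

1. An, N.T. (2026): Secant acceleration of DC iterations. arXiv:2612.00895
2. Bierlaire, M., Crittin, F., Thémans, M. (2007): A multi-iterate method to solve systems of nonlinear equations. European J. Oper. Res. **183**, 20–41
3. Brent, R., Winograd, S., Wolfe, P. (1973): Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341
4. Burachik, R.S., Iusem, A.N., Svaiter, B.F. (1997): Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. **5**, 159–180
5. Burke, J.V., Qian, M. (1998): A variable metric proximal point algorithm for monotone operators. SIAM J. Control Optim. **37**, 353–375
6. Burke, J.V., Qian, M. (2000): On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating. Math. Program. **88**, 157–181
7. Byrd, R.H., Nocedal, J. (1989): A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739
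8. Chen, X., Fukushima, M. (1999): Proximal quasi-Newton methods for nondifferentiable convex optimization. Math. Program. **85**, 313–334
9. Dennis Jr, J.E., Schnabel, R.B. (1983): Numerical Methods for Unconstrained Optimization and Nonlinear Equations. Prentice Hall, New Jersey
10. Gfrerer, H., Outrata, J.V. (2021): On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. **31**, 489–509
11. Griewank, A., Schlenkrich, S., Walther, A. (2006): A quasi-Newton method with optimal r-order without independence assumption. MATHEON preprint, Berlin
12. Jiang, R., Mokhtari, A. (2024): Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626
13. Lemaréchal, C., Sagastizábal, C. (1997): Variable metric bundle methods: from conceptual to implementable forms. Math. Program. **76**, 393–410
14. Minty, G.J. (1962): Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346
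15. Parente, L.A., Lotito, P.A., Solodov, M.V. (2008): A class of inexact variable metric proximal point algorithms. SIAM J. Optim. **19**, 240–260
16. Rockafellar, R.T. (1976): Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898
17. Solodov, M.V., Svaiter, B.F. (1999): A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70
18. Solodov, M.V., Svaiter, B.F. (1999): A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345
19. Solodov, M.V., Svaiter, B.F. (2001): A unified framework for some inexact proximal point algorithms. Numer. Funct. Anal. Optim. **22**, 1013–1035
20. Themelis, A., Patrinos, P. (2019): SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. IEEE Trans. Automat. Control **64**, 4875–4890
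21. Thomas, S.W. (1975): Sequential Estimation Techniques for Quasi-Newton Algorithms. Ph.D. Thesis, Cornell University, Ithaca, NY
22. Tseng, P. (2000): A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446
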